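\documentclass{article}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\title{Minimum Cuts for Committee Selection\\ under Interval Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\calP}{\mathcal{P}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\vecw}{\mathbf{w}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\maketitle

\begin{abstract}\noindent
Proportional Approval Voting (PAV) and Minimax Approval Voting (MAV) are NP-hard committee
selection rules. Elkind and Lackner showed that they become tractable in several special cases
of the candidate interval and voter interval domains, and later work established tractability on
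both domains in full. For PAV, the general proofs rely on linear programming and total
unimodularity, with a further argument for voter intervals. The aim of this paper is to give one
short, elementary proof for both rules on both domains. We describe a committee by integer
counters that obey a single family of difference constraints. A minimum cut optimizes the
counters, and a greedy pass turns them into a committee. The proof covers all variants of PAV with
non-increasing, non-negative rational weights. A separate short dynamic program recovers the
explicit running times that Elkind and Lackner obtained for small votes.
\end{abstract}

\section{Introduction}
Choosing a committee on the basis of approval votes is a basic task in social choice. Two
well-studied rules for this task are Proportional Approval Voting (PAV), which belongs to the
family of $\vecw$-PAV (or Thiele) rules, and Minimax Approval Voting (MAV). Both are NP-hard to
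compute \citep{AGG15,LMM07}, which motivates the search for preference domains on which they are
easy.

\citet{EL15} proposed a number of such domains, most notably \emph{candidate interval} (CI) and
\emph{voter interval} (VI) preferences. Their main result is a tractability theorem, which they
state and prove case by case (Theorems~13--16, 18--21 and Proposition~22 of their full version).
For $n$ voters, $m$ candidates and committee size $k$, it reads as follows. If all votes have size
at most $s$, then $\vecw$-PAV can be computed in time $\calO(2^{2s}kn)$ under VI and
$\calO(2^snm)$ under CI. On both domains it can be computed in polynomial time if each candidate
has a bounded number of supporters, or if $\vecw$ has a bounded number of non-zero entries.
Finally, $\vecw$-PAV and MAV can be computed in polynomial time on four smaller domains, called
VEI, CEI, WSC and PART.

It is now known that polynomial running time on CI and VI requires no side conditions.
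\citet{LG16} proved this for MAV. For $\vecw$-PAV, \citet{Pet18} handled CI by a totally
unimodular linear program. This program need not be totally unimodular under VI, and that case,
for which \citet{LS26} gave further parameterized algorithms, was settled only recently, in two
independent papers. \citet{MS26} prove that the optimal score is concave in $k$, and combine this
with a Lagrangian relaxation, total unimodularity and a binary search. The simplest proof we know
of is due to \citet{ALSV26}. They solve the program of Peters, shift fractional weight from
dominated to dominating candidates, and fix the variables that are integral. The residual election
is CI by a lemma of \citet{DBWBE25}, so the theorem of Peters applies to it, with modified weight
vectors; the two partial solutions are then shown to combine into an optimum. For positive,
strictly decreasing weights they show that one optimal vertex suffices, again by passing to the
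residual election and using total unimodularity.

In this paper we give a direct proof that $\vecw$-PAV (with non-increasing, non-negative rational
weights) and MAV are polynomial-time computable under CI and under VI (Theorem~\ref{thm:main}).
It uses no linear programming, total unimodularity, fractional committees or residual elections.
The idea is not to record \emph{which} candidates are elected. We scan the candidates in a suitable
order and record only how many seats have been filled at each point, and how many seats each voter
concedes. All constraints on these counters involve the difference of two of them, and a single
invariant shows that every solution can be realized greedily (Lemma~\ref{lem:plan}). This
reformulation is our contribution; the counters are then optimized by a standard minimum cut
construction, which we prove in full. The only results we use without proof are the classic
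algorithms for minimum cuts and for finding an interval ordering. Theorem~\ref{thm:main} yields all
of the above statements of Elkind and Lackner except for the two explicit bounds in terms of $s$.
We obtain those separately, by adapting one of their dynamic programs to serve both domains
(Proposition~\ref{prop:small}).

\section{Basic Definitions}
For integers $a$ and $b$, let $[a:b]=\{t\in\mathbb{Z}: a\le t\le b\}$ and $a^+=\max\{a,0\}$.
Throughout, $C$ is a set of $m$ candidates. A \emph{dichotomous profile} over $C$ is a list
$\calP=(v_1,\dots,v_n)$ of subsets of $C$, called \emph{votes}. If $c\in v_i$, then voter $i$
\emph{approves} $c$, or is a \emph{supporter} of $c$. We are also given a number $k\in[1:m]$, and a
\emph{committee} is a set of exactly $k$ candidates.

A \emph{network} is a directed graph with non-negative arc capacities, a source and a sink. A
\emph{cut} is a set of nodes that contains the source but not the sink, and its capacity is the
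total capacity of the arcs leaving it. For rational capacities, a cut of minimum capacity can be
found in polynomial time \citep{EK72}. We also allow infinite capacities; as long as some cut has
finite capacity, they can be replaced by any number exceeding the sum of the finite ones.

\section{Preference Restrictions}
We recall six of the restrictions studied by \citet{EL15}. Intervals, prefixes and suffixes may be
empty.
\begin{enumerate}
\item \emph{Candidate Interval (CI)}: in some order of the candidates, every vote is an interval.
\item \emph{Voter Interval (VI)}: in some order of the voters, the supporters of every candidate
form an interval.
\item \emph{Candidate Extremal Interval (CEI)}: as CI, with each interval a prefix or a suffix.
\item \emph{Voter Extremal Interval (VEI)}: as VI, with each interval a prefix or a suffix.
\item \emph{Partition (PART)}: the distinct votes partition $C$.
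\item \emph{Weakly single-crossing (WSC)}: in some order of the voters, for all $a,b\in C$, the
voters who approve $a$ but not $b$, those who approve both or neither, and those who approve $b$
but not $a$ form three consecutive intervals, in this or the reverse order.
\end{enumerate}

\subsection{Relations}
It suffices to deal with CI and VI. The following containments are due to \citet{EL15}; we include
a direct argument.

\begin{proposition}\label{prop:relations}
VEI implies VI, and each of CEI, PART and WSC implies CI.
\end{proposition}
\begin{proof}
Only the claim about WSC is not immediate. Number the voters along a witnessing order. Say that $a$
\emph{covers} $b$ if neither voter $1$ nor voter $n$ approves $b$ without approving $a$. In that
case no voter does so, because such voters form a prefix or a suffix. List the candidates in four
blocks: $v_1\setminus v_n$, then $v_1\cap v_n$, then $v_n\setminus v_1$, then the rest. Candidates
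in the same block cover each other, so every vote is a union of blocks. Candidates in the second
block cover everyone, so every non-empty vote contains this block. Candidates in the last block are
covered by everyone, so a vote that meets this block equals $C$. Hence every vote is an interval.
\end{proof}

\subsection{A common description}
Under both CI and VI, each voter approves the candidates that are ``early enough and high enough''.

\begin{definition}
A \emph{layout} of $\calP$ consists of an enumeration $c_1,\dots,c_m$ of $C$, an integer
\emph{height} $h(c)$ for each candidate $c$, and a \emph{deadline} $e_i\in[0:m]$ and an integer
\emph{threshold} $g_i$ for each voter $i$, such that, writing $C_j=\{c_1,\dots,c_j\}$,
\[
v_i=\{c\in C_{e_i}: h(c)\ge g_i\}\qquad\text{for all } i\in[1:n].
\]
\end{definition}

\begin{lemma}\label{lem:layout}
Every CI or VI profile has a layout, and one can be found in polynomial time.
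\end{lemma}
\begin{proof}
The algorithm of \citet{BL76} permutes the columns of a $0$-$1$ matrix so that the ones in each row
are consecutive, whenever this is possible, in linear time. Applied to the approval matrix or its
transpose, it gives a witnessing order.

Under CI, enumerate the candidates in this order and let $h(c_j)=j$. Let $g_i$ and $e_i$ be the
indices of the first and the last candidate in $v_i$ (both $0$ if $v_i=\emptyset$).

Under VI, number the voters in this order, and enumerate the candidates by their first supporter,
placing those without supporters last. Let $h(c)$ be the last supporter of $c$ ($0$ if there is
none), let $g_i=i$, and let $e_i$ be the number of candidates whose first supporter is at most $i$.
\end{proof}

The notion of a layout is not new: it is a coordinate form of the \emph{linear consistency} of
\citet{PS22}, a domain that is also covered by \citet{ALSV26}.

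\section{Algorithms for Committee Selection}
We first define the two rules.

\begin{definition}
Let $\vecw=(w_1,w_2,\dots)$ with $1=w_1\ge w_2\ge\dots\ge0$, and let $u(z)=w_1+\dots+w_z$. A
committee $W$ wins under \emph{$\vecw$-PAV} if it maximizes $\sum_{i}u(|W\cap v_i|)$. The choice
$w_p=1/p$ gives \emph{PAV}.
\end{definition}
\noindent Like \citet{EL15}, we require each $w_p$ to be a rational number computable in time
polynomial in $p$.

\begin{definition}
A committee $W$ wins under \emph{MAV} if it minimizes the score
$\max_i\,(|W\setminus v_i|+|v_i\setminus W|)=\max_i\,(k+|v_i|-2|W\cap v_i|)$.
\end{definition}

Both rules depend only on the numbers $|W\cap v_i|$, and increasing these numbers never hurts. We
therefore only need to know which lower bounds on them can be met simultaneously. Fix a layout of
$\calP$.

\begin{definition}
A \emph{plan} consists of integers $x_i\in[0:k]$ for $i\in[1:n]$ and $y_j\in[0:\min\{j,k\}]$ for
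$j\in[0:m]$ such that
\begin{equation}\label{eq:plan}
y_j-x_i\le|v_i\cap C_j|\qquad\text{for all } i\in[1:n] \text{ and } j\in[1:e_i].
\end{equation}
Its \emph{promise} to voter $i$ is $z_i=y_{e_i}-x_i$.
\end{definition}
\noindent Intuitively, $y_j$ seats are to be filled once the candidates in $C_j$ have been seen, and
voter $i$ concedes $x_i$ of the seats that are filled by her deadline. The next lemma is the core of
the proof. Its ingredients are familiar: prefix counts are the classic way to turn interval sums
into differences \citep[cf.][]{VW62}, and under VI the greedy step is the usual one for covering
points by intervals, namely, to take the available interval that reaches farthest.

\begin{lemma}\label{lem:plan}
\begin{itemize}
\item[(a)] For every committee $W$ there is a plan with $z_i=|W\cap v_i|$ for all $i$.
\item[(b)] From every plan we can compute, in polynomial time, a committee $W$ with
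$|W\cap v_i|\ge z_i$ for all $i$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $y_j=|W\cap C_j|$ and $x_i=|(W\cap C_{e_i})\setminus v_i|$. For $j\le e_i$, each member of
$W\cap C_j$ lies in $v_i\cap C_j$ or is counted by $x_i$, which gives~\eqref{eq:plan}. As
$v_i\subseteq C_{e_i}$, we have $z_i=|W\cap v_i|$.

(b) Start with $W=\emptyset$, and in rounds $j=1,\dots,m$ do the following:
\begin{center}
while $|W|<y_j$, add to $W$ a highest candidate in $C_j\setminus W$.
\end{center}
Since $y_j\le\min\{j,k\}$, such a candidate exists, and $|W|$ never exceeds $k$. At the end, fill
any remaining seats arbitrarily.

Fix a voter $i$. We claim that $|W\setminus v_i|\le x_i$ until the end of round $e_i$. This is true
initially. Suppose that a candidate $c\notin v_i$ is added in a round $j\le e_i$. Then $h(c)<g_i$,
so all candidates in $v_i\cap C_j$ are higher than $c$, and hence already belong to $W$. Thus, right
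after $c$ is added,
\[
|W\setminus v_i|\le y_j-|v_i\cap C_j|\le x_i,
\]
which proves the claim. After the first $e_i$ rounds we have $|W|\ge y_{e_i}$, and therefore
$|W\cap v_i|\ge y_{e_i}-x_i=z_i$.
\end{proof}

To find the best plan we use a standard construction; see \citet{Ish03} and \citet{AHO04}.

\begin{lemma}\label{lem:cut}
Consider finitely many integer variables, where variable $X$ ranges over $[0:k_X]$. Let $F$ be a sum
of terms $\gamma\cdot(X-Y+a)^+$, where $X$ and $Y$ are variables, $a\in\mathbb{Z}$ and
$0\le\gamma\le\infty$, with $\infty\cdot0=0$. If $F$ is finite for some assignment, then an
assignment minimizing $F$ can be read off a minimum cut in a network with $2+\sum_X k_X$ nodes, at
most $k_X$ arcs for each variable $X$, and $(k_X+a)^+$ arcs for each term.
\end{lemma}
\begin{proof}
Take a node $\langle X\ge t\rangle$ for each variable $X$ and each $t\in[1:k_X]$. For $t\le0$ this
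symbol denotes the source, and for $t>k_X$ it denotes the sink. For $t\in[1:k_X-1]$, add an arc of
infinite capacity from $\langle X\ge t+1\rangle$ to $\langle X\ge t\rangle$. The cuts that none of
these arcs leaves correspond one-to-one to the assignments: the cut consists of the true statements.

For each term $\gamma\cdot(X-Y+a)^+$ and each $t\in[1:k_X+a]$, add an arc of capacity $\gamma$ from
$\langle X\ge t-a\rangle$ to $\langle Y\ge t\rangle$. This arc leaves the cut of an assignment if and
only if $Y<t\le X+a$, which happens for exactly $(X-Y+a)^+$ values of $t$. So the capacity of this
cut is the value of $F$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
On profiles that satisfy CI or VI, winning committees under $\vecw$-PAV and under MAV are computable
in polynomial time. For $\vecw$-PAV, one minimum cut in a network with $\calO((n+m)k)$ nodes and
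$\calO(nmk)$ arcs suffices.
\end{theorem}
\begin{proof}
Compute a layout by Lemma~\ref{lem:layout}. Suppose that each voter $i$ has a \emph{loss function}
$f_i(z)$ that is a sum of terms $\gamma\cdot(a-z)^+$ with $a\in\mathbb{Z}$ and rational $\gamma\ge0$.
Lemma~\ref{lem:cut} applies to
\[
F=\sum_{i=1}^n f_i(y_{e_i}-x_i)
 +\sum_{i=1}^n\sum_{j=1}^{e_i}\infty\cdot\bigl(y_j-x_i-|v_i\cap C_j|\bigr)^+,
\]
which is finite exactly on plans, and in particular when all variables are $0$. So one minimum cut
gives a plan that minimizes $\sum_i f_i(z_i)$. Turn it into a committee $W$ by
Lemma~\ref{lem:plan}(b). Every committee $W'$ then satisfies
\[
\sum_i f_i(|W\cap v_i|)\;\le\;\sum_i f_i(z_i)\;\le\;\sum_i f_i(|W'\cap v_i|),
\]
first because each $f_i$ is non-increasing on $\mathbb{Z}$, and second by Lemma~\ref{lem:plan}(a).
Thus $W$ minimizes the total loss, and it remains to choose the loss functions.

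For $\vecw$-PAV, let $\gamma_a=w_a-w_{a+1}$ for $a\in[1:k-1]$, let $\gamma_k=w_k$, and let
$f_i(z)=\sum_{a=1}^k\gamma_a(a-z)^+$. For $z\in[0:k]$ we have
\[
f_i(z)=\sum_{p=z+1}^k\ \sum_{a=p}^k\gamma_a=\sum_{p=z+1}^k w_p=u(k)-u(z),
\]
so $W$ is a winning committee. Here $F$ has at most $nk+nm\le2nm$ terms, each giving at most $2k$
arcs, so the network has the stated size.

For MAV, take $\tau\in[0:m]$ and let $f_i(z)=(a_i-z)^+$ with
$a_i=\lceil(k+|v_i|-\tau)/2\rceil\le m$. A committee has total loss $0$ if and only if its score is
at most $\tau$. We output the committee found for the smallest $\tau$ that gives total loss $0$.
\end{proof}

Theorem~\ref{thm:main} places no bound on the number of supporters of a candidate or on the number of
non-zero weights, so it contains Theorems~15, 16, 18 and~19 of \citet{EL15}. Together with
Proposition~\ref{prop:relations}, it also gives their Theorems~20 and~21 and their Proposition~22.

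\begin{corollary}
On profiles that satisfy VEI, CEI, WSC or PART, winning committees under $\vecw$-PAV and under MAV
are computable in polynomial time.
\end{corollary}

Fixed-parameter tractability with respect to the vote size $s$ follows as well. However, the bounds
$\calO(2^{2s}kn)$ and $\calO(2^snm)$ in their Theorems~13 and~14 are linear in $n$, which
Theorem~\ref{thm:main} does not provide. As $k\le m$, both are implied by the next proposition. Its
proof is their dynamic program for VI, with the usual bookkeeping for path decompositions. As in their
proofs, a witnessing order is given and basic operations (arithmetic, and operations on sets of at most
$s$ candidates) have unit cost.

\begin{proposition}\label{prop:small}
If all votes have size at most $s$, a winning committee under $\vecw$-PAV is computable in time
$\calO(2^skn)$ under VI and in time $\calO(2^skn+m)$ under CI.
\end{proposition}
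\begin{proof}
Discard empty votes. Number the voters along the witnessing order under VI, and by their first
approved candidate under CI. Let $U_i=v_1\cup\dots\cup v_i$ and
$B_i=U_i\cap(v_i\cup\dots\cup v_n)$, with $U_0=B_0=\emptyset$. Under VI we have $B_i=v_i$. Under CI,
$B_i$ lies within $s$ consecutive positions, starting at the first candidate of $v_i$, and bucket
sorting the voters and listing these sets takes time $\calO(sn+m)$. In both cases $|B_i|\le s$.
Moreover, by definition,
\[
v_i\subseteq B_i,\qquad B_i\cap U_{i-1}=B_i\cap B_{i-1},\qquad
U_i\setminus U_{i-1}=B_i\setminus B_{i-1}.
\]
For $A\subseteq B_i$ and $\ell\le k$, let $r(i,A,\ell)$ be the maximum of
$\sum_{p\le i}u(|W\cap v_p|)$ over all $W\subseteq U_i$ with $W\cap B_i=A$ and $|W|\le\ell$, or
$-\infty$ if there is no such $W$. Then $r(0,\emptyset,\ell)=0$ for $\ell\ge0$, and splitting $W$ into
$W\cap U_{i-1}$ and $A\setminus B_{i-1}$ gives
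\[
r(i,A,\ell)=u(|A\cap v_i|)+
\max_{\substack{A'\subseteq B_{i-1}\\ A'\cap B_i=A\cap B_{i-1}}}
r\bigl(i-1,A',\ell-|A\setminus B_{i-1}|\bigr).
\]
All maxima needed for voter $i$ are found in one pass over the values $r(i-1,A',\ell')$ with
$\ell'\in[0:k]$, grouped by $(A'\cap B_i,\ell')$. Each voter thus takes time $\calO(2^sk)$. We trace
back a set attaining $\max_A r(n,A,k)$ and extend it arbitrarily to size $k$. Since $u$ is
non-decreasing, the result is a winning committee.
\end{proof}

\section{Conclusions and Open Problems}
We have seen that $\vecw$-PAV and MAV are tractable under CI and VI for one reason: the guarantees
that a committee can offer to the voters are described by the difference
constraints~\eqref{eq:plan}. The proof of Theorem~\ref{thm:main} applies unchanged to any profile that
is given with a layout, and it allows each voter to have her own non-increasing, non-negative weight
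vector. It bypasses, rather than reproves, the integrality theorem of \citet{ALSV26} and the concavity
theorem of \citet{MS26}.

We have not tried to minimize the running time. It would be interesting to know whether an optimal plan
can be found in time linear in $n$ and polynomial in $s$ and $k$, which would remove the need for a
separate treatment of small votes. One can also ask whether a version of Lemma~\ref{lem:plan} holds for
profiles that are only close to satisfying CI or VI.

\begin{thebibliography}{15}

\bibitem[Ahuja et~al.(2004)]{AHO04}
R.~K. Ahuja, D.~S. Hochbaum, and J.~B. Orlin.
\newblock A cut-based algorithm for the nonlinear dual of the minimum cost network flow problem.
\newblock \emph{Algorithmica}, 39:189--208, 2004.

\bibitem[Avramidis et~al.(2026)]{ALSV26}
D.~Avramidis, A.~Lassota, U.~Schmidt-Kraepelin, and A.~Vetta.
\newblock Computing {T}hiele rules on interval elections and their generalizations.
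\newblock arXiv:2605.03067, 2026.

\bibitem[Aziz et~al.(2015)]{AGG15}
H.~Aziz, S.~Gaspers, J.~Gudmundsson, S.~Mackenzie, N.~Mattei, and T.~Walsh.
\newblock Computational aspects of multi-winner approval voting.
\newblock In \emph{AAMAS'15}, pages 107--115, 2015.

\bibitem[Booth and Lueker(1976)]{BL76}
K.~Booth and G.~Lueker.
\newblock Testing for the consecutive ones property, interval graphs, and graph planarity using
{PQ}-tree algorithms.
\newblock \emph{Journal of Computer and System Sciences}, 13(3):335--379, 1976.

\bibitem[Dong et~al.(2025)]{DBWBE25}
C.~Dong, M.~Bullinger, T.~W\k{a}s, L.~Birnbaum, and E.~Elkind.
\newblock Selecting interlacing committees.
\newblock In \emph{AAMAS'25}, 2025.

\bibitem[Edmonds and Karp(1972)]{EK72}
J.~Edmonds and R.~M. Karp.
\newblock Theoretical improvements in algorithmic efficiency for network flow problems.
\newblock \emph{Journal of the ACM}, 19(2):248--264, 1972.

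\bibitem[Elkind and Lackner(2015)]{EL15}
E.~Elkind and M.~Lackner.
\newblock Structure in dichotomous preferences.
\newblock In \emph{IJCAI'15}, pages 2019--2025, 2015. Full version: arXiv:1505.00341.

\bibitem[Ishikawa(2003)]{Ish03}
H.~Ishikawa.
\newblock Exact optimization for {M}arkov random fields with convex priors.
\newblock \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence},
25(10):1333--1336, 2003.

\bibitem[Lassota and Sornat(2026)]{LS26}
A.~Lassota and K.~Sornat.
\newblock Algorithms for structured elections under {T}hiele voting rules.
\newblock In \emph{AAAI'26}, 2026. Also arXiv:2607.28575.

\bibitem[LeGrand et~al.(2007)]{LMM07}
R.~LeGrand, E.~Markakis, and A.~Mehta.
\newblock Some results on approximating the minimax solution in approval voting.
\newblock In \emph{AAMAS'07}, pages 1185--1187, 2007.

\bibitem[Liu and Guo(2016)]{LG16}
H.~Liu and J.~Guo.
\newblock Parameterized complexity of winner determination in minimax committee elections.
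\newblock In \emph{AAMAS'16}, 2016.

\bibitem[Manurangsi and Sornat(2026)]{MS26}
P.~Manurangsi and K.~Sornat.
\newblock Polynomial-time algorithm for {T}hiele voting rules with voter interval preferences.
\newblock arXiv:2604.05953, 2026.

\bibitem[Peters(2018)]{Pet18}
D.~Peters.
\newblock Single-peakedness and total unimodularity: New polynomial-time algorithms for
multi-winner elections.
\newblock In \emph{AAAI'18}, 2018. Also arXiv:1609.03537.

\bibitem[Pierczy\'nski and Skowron(2022)]{PS22}
G.~Pierczy\'nski and P.~Skowron.
\newblock Core-stable committees under restricted domains.
\newblock In \emph{WINE'22}, 2022.

\bibitem[Veinott and Wagner(1962)]{VW62}
A.~F. Veinott and H.~M. Wagner.
\newblock Optimal capacity scheduling~{I}.
\newblock \emph{Operations Research}, 10(4):518--532, 1962.

\end{thebibliography}

\end{document}
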